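# Attribute Obfuscation When the Vendor Holds the Label: Exact Trade-offs and a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial representation learning hides a sensitive attribute from an observer of the representation. The prediction vendor, however, also collects the target label, and can infer the attribute from the kind of mistake the representation makes. We determine the exact worst-case trade-off between accuracy and this additional inference advantage, for any number of groups. If group $a$ can be classified with error at most $\varepsilon_a$ on every label, then the additional advantage can be removed at accuracy $1-\sum_a\varepsilon_a$. No better guarantee holds uniformly in the number of labels. With $K$ labels and $m$ groups of error $\varepsilon$, the best guarantee stays positive if $m\varepsilon<1$, decays as $1/\log K$ if $m\varepsilon=1$, and decays as an explicit power of $K$ if $m\varepsilon>1$. For two groups, one representation can give zero advantage to the observer and zero additional advantage to the vendor, even when the base rates differ.

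## 1 Introduction

A user of a prediction service may agree to share data for one task while wishing to keep her age or ethnicity private. Zhao, Chi, Tian and Gordon [1] model this by releasing a representation $Z$ of the input $X$. The representation should predict a target $Y$ and give little advantage in inferring an attribute $A$. They prove a guarantee against adversaries who see $Z$, and a trade-off with accuracy governed by the difference between the groups' base rates.

In their scenario the vendor collects $Y$ along with $Z$, and a malicious vendor is one of the intended adversaries. Their guarantee assumes that the adversary has no side information, so it does not cover a vendor who uses $Y$. This matters even when base rates are equal. Suppose a speech recognizer confuses different words for different accents. Its output may be independent of the accent, and yet a single mistake, placed next to the correct transcript, identifies the accent. This suggests the following question:

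> *How much accuracy must be given up so that the mistakes of a representation do not reveal the attribute to a vendor who knows the right answer?*

With two labels and a known attribute, it suffices to degrade every group to the error rates of the worst one [3]. With more labels, each group must imitate the particular mistakes of the others. It has to do so from a noisy guess of the label, so the imitation creates new mistakes, which must be imitated in turn. The best post-processing of a given classifier can be computed by linear programming [4], but this does not say whether any accuracy survives.

**Our Contributions.** We give a randomized encoder that carries out this recursive imitation, and prove that its whole accuracy–advantage curve is optimal in the worst case (Theorems 3.1 and 3.2). At zero additional advantage, the errors of the groups add up. We then find the dependence on the number of labels, to within a factor $(1-2\varepsilon)/(1-\varepsilon)$, which exhibits a threshold at $m\varepsilon=1$ (Theorem 3.3). Finally, we combine the new cost with the base-rate cost of [1, 2] in one product formula (Theorem 3.4). Our lower bounds use distributions on which hiding the attribute from the vendor is equivalent to differential privacy of the label.

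## 2 Preliminaries

**Problem Setup.** The data owner applies a possibly randomized encoder to $X$ and releases the result $Z$. The encoder cannot read $Y$, because it must also run at prediction time. The vendor computes a prediction $\hat Y$ from $Z$. An *observer* tries to infer $A$ from $Z$, while the *vendor* tries to infer it from $(Z,Y)$. Both have unlimited capacity.

**Notation.** The label space $\mathcal Y$ has $K<\infty$ elements. The attribute space is $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and each group has positive probability. We write $\mathcal L(\cdot)$ for a law, $d_{\rm TV}$ for total variation distance, and $x_+=\max(x,0)$.

**Definition 2.1 (Accuracy).** Let $\mathrm{Acc}_a=\Pr(\hat Y=Y\mid A=a)$ and $\mathrm{Err}_a=1-\mathrm{Acc}_a$.

**Definition 2.2 (Inference Advantage).** For an observation $U$, let
$$\mathrm{Adv}(U)=\max_{a,b}\,d_{\rm TV}\big(\mathcal L(U\mid A=a),\,\mathcal L(U\mid A=b)\big).$$
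The vendor's *additional advantage* is $\mathrm{Leak}(Z)=\mathrm{Adv}(Z,Y)-\mathrm{Adv}(Y)$. The *conditional advantage* $\mathrm{Adv}(Z\mid Y)$ is the largest distance between $\mathcal L(Z\mid Y=y,A=a)$ and $\mathcal L(Z\mid Y=y,A=b)$, over all $y,a,b$ for which both are defined.

For $m=2$, $\mathrm{Adv}(Z)$ is the advantage of [1] against all classifiers, and $\mathrm{Adv}(Y)$ is the base-rate gap.

**Proposition 2.1.** *We have $0\le\mathrm{Leak}(Z)\le\mathrm{Adv}(Z\mid Y)$. If $Y\perp A$, then $\mathrm{Leak}(Z)=0$ if and only if $Z\perp A\mid Y$.*

In Theorems 3.1–3.3, the guarantees control the larger quantity and the lower bounds constrain only the smaller one. Those results therefore hold for either notion.

**Definition 2.3 (Predictability).** Fix numbers $\varepsilon_a\in(0,1/2)$. A distribution is *$(\varepsilon_a)$-predictable* if some *pilot classifier* $g:\mathcal X\to\mathcal Y\times\mathcal A$ satisfies
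$$\Pr\big(g(X)\neq(y,a)\mid Y=y,A=a\big)\le\varepsilon_a$$
for every pair $(y,a)$ of positive probability.

A data owner normally knows her own attribute. In that case $A$ is part of $X$, and the definition only asks for error at most $\varepsilon_a$ on each label in group $a$. The next proposition shows that we can neither replace this by average error nor drop the prediction of $A$.

**Proposition 2.2.** *For each $\xi\in(0,1/2)$ there are distributions of both kinds below, with $m=2$ and $Y\perp A$, on which $\mathrm{Leak}(Z)=0$ forces $Z\perp Y$.*

1. *$K=3$, the input contains $A$, and some classifier has error $\xi$ in each group.*
2. *$K=2$, and some classifier of $Y$ has error at most $\xi$ given each pair $(y,a)$.*

## 3 Main Results

The trade-off is described by the functions
$$c(t)=1-t-\sum_a(\varepsilon_a-t)_+,\qquad \Phi(\delta)=\max\big\{\theta\,c(t):\ \theta,t\in[0,1],\ \theta t\le\delta\big\}.$$
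Since $c$ is concave and piecewise linear, the main cases are explicit:

- $\Phi(0)=(1-\sum_a\varepsilon_a)_+$.
- If $\sum_a\varepsilon_a\le1$ and $\delta\le\max_a\varepsilon_a$, then $\Phi(\delta)=1-\delta-\sum_a(\varepsilon_a-\delta)_+$.
- If all $\varepsilon_a=\varepsilon$, with $m\varepsilon\ge1$ and $\delta\le\varepsilon$, then $\Phi(\delta)=(1-\varepsilon)\delta/\varepsilon$.

All proofs are in the appendix.

### 3.1 Formal Guarantees against the Vendor

Let $\Omega=\mathcal Y\times\mathcal A$. The confusion matrix of the pilot is
$$P(\omega,\omega')=\Pr\big(g(X)=\omega'\mid (Y,A)=\omega\big).$$
For a pair of probability zero, we use the corresponding row of the identity matrix.

Fix $\theta,t\in[0,1]$ with $c(t)>0$, and put $e_a=\max(\varepsilon_a,t)$. Subtract $1-e_a$ from the diagonal entry in row $(y,a)$ of $P$. This leaves a nonnegative matrix $N$ with row sums $e_a$. Multiply row $(y,a)$ of $N$ by $1-t/e_a$ to obtain $N'$, which has row sums $e_a-t$. The matrix $N'$ lists the mistakes that other groups will imitate.

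**Imitation encoder.**

1. With probability $1-\theta$, release an erasure symbol $\bot$. Otherwise start at the state $g(X)$.
2. At state $(y,a)$, stop and release $y$ with probability $c(t)/(1-e_a)$.
3. With the remaining probability, move and return to step 2. The unconditional probability of moving from $(y,a)$ to $\omega'$ is $\sum_{b\ne a}N'((y,b),\omega')/(1-e_a)$.

Each move treats the current guess as true and commits a mistake belonging to another group.

**Theorem 3.1.** *For every $(\varepsilon_a)$-predictable distribution and every $\delta\in[0,1]$, there is an encoder with*
$$\mathrm{Adv}(Z\mid Y)\le\delta\qquad\text{and}\qquad\Pr(Z=y\mid Y=y,A=a)\ge\Phi(\delta)\quad\text{for all }(y,a).$$

**Remark.** The guarantee does not depend on $K$, the base rates or the group sizes. The encoder visits at most $1/c(t)$ states in expectation. It may also be built from an estimate of $P$ that satisfies the same diagonal bounds. If every row is within $\xi$ of the truth in total variation, then by data processing the accuracy guarantee worsens by at most $\xi$ and the advantage guarantee by at most $2\xi$.

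### 3.2 Inherent Trade-off between Accuracy and the Vendor's Advantage

A *swap model* is specified by involutions $y\mapsto y\tau_a$ of $\mathcal Y$, one for each group. The label $Y$ has full support and is independent of $A$. The input is $X=(V,A)$, where $V=Y\tau_A$ with probability $\varepsilon_A$, and $V=Y$ otherwise. Such a model is $(\varepsilon_a)$-predictable and has $\mathrm{Adv}(Y)=0$.

**Proposition 3.1.** *In a swap model, a channel $R(\cdot\mid y)$ is the conditional law of some representation with $\mathrm{Leak}(Z)=0$ if and only if*
$$R(E\mid y\tau_a)\le\frac{1-\varepsilon_a}{\varepsilon_a}\,R(E\mid y)\qquad\text{for all }y,\ a\text{ and events }E.$$

This is differential privacy on the graph with edges $\{y,y\tau_a\}$. When $\mathcal Y=\{0,1\}^m$, the map $\tau_a$ flips bit $a$, and the $\varepsilon_a$ are equal, it is the usual pure differential privacy.

Our hard instances look locally like trees. A *word* is a finite string over $\mathcal A$ with no two adjacent letters equal. On a finite prefix-closed set of words, define an involution $\tau_a$ as follows. If a word ends in $a$, delete that letter. Otherwise append $a$ if the result is in the set, and leave the word fixed if it is not.

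Let $\Gamma_L$ be the finite group generated by these involutions, acting on the right on the words of length at most $L$. This is a classical construction of graphs of large girth [15]. The product $\tau_{a_1}\cdots\tau_{a_k}$ sends the empty word $\varnothing$ to the word $a_1\cdots a_k$. Hence words of length at most $L$ represent distinct elements of $\Gamma_L$, and we identify them with those elements.

**Lemma 3.1 (Key lemma).** *Let $r_0,\dots,r_{m-1}$ be nonnegative measures on $\Gamma_L$ of mass at most $q\le1$. Suppose that $|r_a(T)-r_b(T)|\le\delta$ for all $a,b$ and sets $T$, and that*
$$r_a(\gamma)\ge\varepsilon_a\big(r_a(\gamma)+r_a(\gamma\tau_a)\big)\qquad\text{for all }a,\gamma.\tag{1}$$
*Then there are $\theta_a\in[0,q]$ such that, for every $b$,*
$$r_b(\varnothing)\le(1-\varepsilon_b)\theta_b-\sum_{a\ne b}(\varepsilon_a\theta_a-\delta)_++\frac mL.\tag{2}$$

**Theorem 3.2.** *Consider the swap model in which $Y$ is uniform on $\Gamma_L$ and $\tau_a$ acts by right multiplication. Every encoder with $\mathrm{Leak}(Z)\le\delta$ and every predictor satisfy*
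$$\min_a\mathrm{Acc}_a\le\Phi(\delta)+m/L.$$
*If $m=2$, they also satisfy $\mathrm{Err}_0+\mathrm{Err}_1\ge2(\varepsilon_0+\varepsilon_1-\delta)-4/L$.*

**Remark.** Letting $L\to\infty$ shows that $\Phi$ is exactly the best guarantee over all $(\varepsilon_a)$-predictable distributions. For two groups, removing the additional advantage doubles the joint error in the worst case.

On this distribution the trade-off of [1] imposes no cost. The representation $Z=V$ has Bayes-optimal accuracy and $\mathrm{Adv}(Z)=0$. Nevertheless, it reveals $A$ to the vendor whenever $V\ne Y$.

When the groups have a common error $\varepsilon\ge1/m$, the optimum is attained at $t=\varepsilon$, where no imitation takes place. In that regime nothing improves, in the worst case, on withholding the pilot's prediction at random.

### 3.3 Dependence on the Number of Labels

The group $\Gamma_L$ can be very large, so we next ask how many labels are needed for the cost to appear. Let all $\varepsilon_a=\varepsilon$ and put $s=\varepsilon/(1-\varepsilon)$. List the words in order of length, and let $S_K$ be the sum of $s^{|w|}$ over the first $K$ words:
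$$S_K=\underbrace{1+\overbrace{s+\dots+s}^{m}+\overbrace{s^2+\dots+s^2}^{m(m-1)}+\cdots}_{K\text{ terms}}.$$

**Theorem 3.3.** *Every $\varepsilon$-predictable distribution with $K$ labels admits an encoder with $Z\perp A\mid Y$ and*
$$\Pr(Z=y\mid Y=y,A=a)\ge\frac{1-s}{S_K}\qquad\text{for all }(y,a).$$
*If $K\le m+1$, the factor $1-s$ can be removed. Conversely, for every $K$ there is such a distribution on which $\mathrm{Leak}(Z)=0$ forces $\mathrm{Acc}_a\le1/S_K$ for all $a$. On that distribution, a constant prediction already has accuracy $1/S_K$.*

**Corollary 3.1.** *Fix $m\ge3$ and $\varepsilon\in(0,1/2)$. As $K\to\infty$, the best accuracy that can be guaranteed at zero additional advantage is*
$$\begin{cases}1-m\varepsilon+o(1),&m\varepsilon<1,\\ \Theta(1/\log K),&m\varepsilon=1,\\ \Theta(K^{-\kappa}),&m\varepsilon>1,\end{cases}\qquad\text{where}\quad\kappa=1-\frac{\log((1-\varepsilon)/\varepsilon)}{\log(m-1)}.$$

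### 3.4 Obfuscation against Both Adversaries

When base rates differ, a representation with $Z\perp A\mid Y$ may still inform the observer. For binary $Y$ dependent on $A$, requiring both $Z\perp A$ and $Z\perp A\mid Y$ forces $Z\perp Y$ [16]. Under the advantage of [1], however, protection against the two adversaries is compatible with good accuracy.

**Theorem 3.4.** *Let $m=2$. Every $(\varepsilon_0,\varepsilon_1)$-predictable distribution with $\mathrm{Adv}(Y)=\Delta$ admits an encoder and a predictor with $\mathrm{Adv}(Z)=\mathrm{Leak}(Z)=0$ and*
$$\mathrm{Acc}_0+\mathrm{Acc}_1\ge(2-\Delta)(1-\varepsilon_0-\varepsilon_1).$$
*Whenever the right-hand side is at least $\Delta$, it is the best possible guarantee in terms of $(\Delta,\varepsilon_0,\varepsilon_1)$.*

**Remark.** The factor $2-\Delta$ is the ceiling imposed by $\mathrm{Adv}(Z)=0$ alone [2]. The condition for sharpness is mild. For example, if $\varepsilon_0+\varepsilon_1\le1/5$, it holds for all $\Delta\le8/9$. When $\Delta>0$, zero additional advantage is weaker than conditional independence. The vendor's posterior may change on seeing $Z$, but its smallest sum of Type-I and Type-II errors does not.

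## 4 Numerical Illustration

We report no experiments. The table evaluates Theorems 3.1–3.3 and shows the worst-case optimal accuracy at zero additional advantage. Intervals are rounded outward.

| Groups $m$ | Error $\varepsilon$ | $K=2$ | $K=10$ | $K=1000$ | $K\to\infty$ |
|---|---|---|---|---|---|
| 2 | 0.1 | 0.90 | 0.80 | 0.80 | 0.80 |
| 5 | 0.1 | 0.90 | 0.55–0.63 | 0.50–0.51 | 0.50 |
| 5 | 0.2 | 0.80 | 0.30–0.40 | 0.11–0.16 | 0 |
| 10 | 0.2 | 0.80 | 0.31 | 0.03–0.05 | 0 |

In the binary column the guarantee equals that of the pilot. Evaluations with a binary target therefore cannot show the accumulation of errors across groups.

## 5 Related Work

**Attribute Obfuscation.** Zhao et al. [1] bound accuracy in terms of the observer's advantage. Zhao and Gordon [2] give the sharp total variation form. Xian, Yin and Zhao [18] treat many labels and groups by optimal transport, and Theorem 3.4 uses this coupling idea. Stadler et al. [10] study leakage beyond the label, with all attributes protected at once rather than a designated one.

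**Algorithmic Fairness.** The condition $Z\perp A\mid Y$ is equalized odds, introduced together with randomized post-processing by Hardt, Price and Srebro [3]. Its attainability is studied in [9], and binary examples in which equal opportunity forces trivial accuracy appear in [8]. For many labels, [4, 5, 6] compute or approximate the best fair classifier on a given distribution.

The closest information-theoretic formulation is Kolchinsky's [7]. He identifies a common garbling of several channels with a representation that hides, given the target, which channel was used, and he relaxes that constraint using mutual information. To our knowledge, these works do not give a sharp guarantee from the groups' error rates alone, or the threshold in Corollary 3.1.

**Differential Privacy.** Zhao et al. [1] ask for more formal links between attribute inference and the membership inference that differential privacy addresses. Proposition 3.1 gives one. It rests on the known fact that a private pair of distributions is a post-processing of randomized response [11]. The converse in Theorem 3.3 uses the path-counting argument for privacy on graphs [12], with a prior of the kind used in [13]. For two groups of equal error on a cycle, with $t=0$ and $\theta=1$, our encoder produces a wrapped geometric mechanism [14]. Our words are the Smirnov words of enumerative combinatorics [17]. Our guarantees require no graph structure and hold for arbitrary confusion matrices satisfying Definition 2.3.

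## 6 Conclusion

Against an observer, the trade-off of [1] comes from differences in base rates. Against a vendor who holds the label, there is a second cost, which comes from differences in mistakes. In the worst case it is the sum of the groups' error rates, and recursive imitation attains it. Three questions remain open: the exact constant in Theorem 3.3 for $K>m+1$, the joint dependence on $K$ and $\delta$, and the remaining range of $\Delta$ in Theorem 3.4.

## Broader Impact

An audit that withholds labels from the attacker can overstate protection against a vendor who collects them. Our encoder addresses this by adding errors deliberately, including for groups that were well served, which may be unacceptable in high-stakes decisions. The guarantees concern one release per input and no side information beyond the label.

## References

[1] H. Zhao, J. Chi, Y. Tian, G. J. Gordon. Trade-offs and guarantees of adversarial representation learning for information obfuscation. NeurIPS, 2020.

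[2] H. Zhao, G. J. Gordon. Inherent tradeoffs in learning fair representations. JMLR, 2022.

[3] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[4] P. Putzel, S. Lee. Blackbox post-processing for multiclass fairness. arXiv, 2022.

[5] R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. arXiv, 2024.

[6] H. Wang, L. He, R. Gao, F. P. Calmon. Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions. NeurIPS, 2023.

[7] A. Kolchinsky. Partial information decomposition: Redundancy as information bottleneck. Entropy, 2024.

[8] C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the impossibility of non-trivial accuracy in presence of fairness constraints. AAAI, 2022.

[9] Z. Tang, K. Zhang. Attainability and optimality: The equalized odds fairness revisited. CLeaR, 2022.

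[10] T. Stadler, B. Kulynych, M. Gastpar, N. Papernot, C. Troncoso. The fundamental limits of least-privilege learning. ICML, 2024.

[11] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

[12] M. Alvim, M. Andrés, K. Chatzikokolakis, C. Palamidessi. On the relation between differential privacy and quantitative information flow. ICALP, 2011.

[13] E. ElSalamouny, K. Chatzikokolakis, C. Palamidessi. A differentially private mechanism of optimal utility for a region of priors. POST, 2013.

[14] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[15] N. Biggs. Constructions for cubic graphs with large girth. Electronic Journal of Combinatorics, 1998.

[16] S. Barocas, M. Hardt, A. Narayanan. *Fairness and Machine Learning*. MIT Press, 2023.

[17] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

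[18] R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. ICML, 2023.

# Appendix

## A Technical Tools

We use three standard facts.

- Total variation does not increase under a common randomized map.
- Two laws at total variation distance $d$ have a coupling that disagrees with probability $d$, and no coupling disagrees less often.
- A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point (Brouwer).

**Lemma A.1.** *Let $P=(1-\varepsilon)I+\varepsilon W$, where $W$ is stochastic and $0<\varepsilon<1/2$. Put $s=\varepsilon/(1-\varepsilon)$. Then $P$ is invertible. If a real vector $u$ satisfies $\min Pu\ge s\max Pu$, then $u\ge0$.*

*Proof.* Invertibility follows from $\|sW\|_\infty<1$. Evaluating $Pu$ at a minimizer and at a maximizer of $u$ gives
$$\min Pu\le(1-\varepsilon)\min u+\varepsilon\max u,\qquad\max Pu\ge(1-\varepsilon)\max u+\varepsilon\min u.$$
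Hence $0\le(1-\varepsilon)\min Pu-\varepsilon\max Pu\le(1-2\varepsilon)\min u$. ∎

## B Missing Proofs

### Proof of Proposition 2.1

Data processing gives $\mathrm{Adv}(Y)\le\mathrm{Adv}(Z,Y)$. For the upper bound, fix two groups and couple their labels optimally. When the labels agree, couple the representations optimally given that label. The two pairs then disagree with probability at most $\mathrm{Adv}(Y)+\mathrm{Adv}(Z\mid Y)$.

If $Y\perp A$, then $\mathrm{Leak}(Z)=0$ means $(Z,Y)\perp A$, which in this case is equivalent to $Z\perp A\mid Y$. ∎

### Proof of Proposition 2.2

In both examples $Y\perp A$, so $\mathrm{Leak}(Z)=0$ gives $Z\perp A\mid Y$.

For the first, let $Y$ equal $0,1,2$ with probabilities $(1-\xi)/2,\ (1-\xi)/2,\ \xi$. Let $X=(V,A)$, where $V=Y$ if $Y\ne2$ and $V=A$ if $Y=2$. The classifier $V$ has error $\xi$ in each group. Write $Q_{v,a}$ for the law of $Z$ at input $(v,a)$. Conditioning on $Y=0,1,2$ gives, respectively,
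$$Q_{0,0}=Q_{0,1},\qquad Q_{1,0}=Q_{1,1},\qquad Q_{0,0}=Q_{1,1}.$$
So all four laws coincide.

For the second, let $Y$ be a uniform bit. In group $0$ let $X=Y$. In group $1$ let $X$ be $Y$ flipped with probability $\xi$. Write $Q_x$ for the law of $Z$ at input $x$. Conditioning on $Y=0$ gives $Q_0=(1-\xi)Q_0+\xi Q_1$, so $Q_0=Q_1$. ∎

### Proof of Theorem 3.1

If $\Phi(\delta)=0$, release $\bot$. Otherwise choose a maximizer $(\theta,t)$, so that $c(t)>0$. Since $e_b-t=(\varepsilon_b-t)_+$,
$$c(t)+\sum_{b\ne a}(e_b-t)=1-e_a.$$
Thus the probabilities in steps 2 and 3 sum to one. Each stopping probability is at least $c(t)$, so the chain stops almost surely.

Let $Q(\omega,\cdot)$ be the law of the released label when the chain starts at $\omega$, and let $\mathbf 1_y$ be the point mass at $y$. Conditioning on the first step gives
$$(1-e_a)\,Q((y,a),\cdot)=c(t)\mathbf 1_y+\sum_{b\ne a}(N'Q)((y,b),\cdot).$$
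Given $(Y,A)=(y,a)$ and no erasure, the law of $Z$ is therefore
$$\begin{aligned}(PQ)((y,a),\cdot)&=(1-e_a)\,Q((y,a),\cdot)+(NQ)((y,a),\cdot)\\&=\Big[c(t)\mathbf 1_y+\sum_{b}(N'Q)((y,b),\cdot)\Big]+\big((N-N')Q\big)((y,a),\cdot).\end{aligned}$$
The bracket does not depend on $a$, and the last term is a nonnegative measure of mass $t$. So for fixed $y$, any two of these laws are within $t$ in total variation, and each gives mass at least $c(t)$ to $y$.

After the independent erasure, the conditional advantage is at most $\theta t\le\delta$ and the accuracy is at least $\theta c(t)=\Phi(\delta)$. ∎

### Proof of Proposition 3.1

Let $Q_a(\cdot\mid v)$ be the law of $Z$ at input $(v,a)$. By Proposition 2.1, the encoder realizes $R$ with zero additional advantage exactly when
$$R(\cdot\mid y)=(1-\varepsilon_a)Q_a(\cdot\mid y)+\varepsilon_aQ_a(\cdot\mid y\tau_a)\qquad\text{for all }y,a.$$
Since $\tau_a$ is an involution, the unique solution in signed measures is
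$$Q_a(\cdot\mid y)=\frac{(1-\varepsilon_a)R(\cdot\mid y)-\varepsilon_aR(\cdot\mid y\tau_a)}{1-2\varepsilon_a}.$$
It has total mass one, and it is nonnegative exactly under the stated inequalities. ∎

### Proof of Lemma 3.1

Let $\Lambda_\ell$ be the set of words of length $\ell$. The sets $\Lambda_1,\dots,\Lambda_L$ are disjoint in $\Gamma_L$, so some $\ell\in\{1,\dots,L\}$ has $\sum_ar_a(\Lambda_\ell)\le m/L$.

Let $U_a$ consist of the words of length less than $\ell$ that do not end in $a$, including $\varnothing$. Put
$$T_a=\{wa:w\in U_a\},\qquad\theta_a=r_a(U_a\cup T_a)\le q.$$
The pairs $\{w,wa\}$ partition $U_a\cup T_a$. Summing (1) over $\gamma\in T_a$ therefore gives
$$r_a(T_a)\ge\varepsilon_a\theta_a,\qquad r_a(U_a)\le(1-\varepsilon_a)\theta_a.$$
It follows that $r_b(T_a)\ge(\varepsilon_a\theta_a-\delta)_+$ for every $b$.

The sets $\{\varnothing\}$ and $T_a$, for $a\ne b$, are disjoint subsets of $U_b\cup\Lambda_\ell$. Hence
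$$r_b(\varnothing)+\sum_{a\ne b}(\varepsilon_a\theta_a-\delta)_+\le r_b(U_b)+r_b(\Lambda_\ell)\le(1-\varepsilon_b)\theta_b+m/L.\qquad∎$$

### Proof of Theorem 3.2

Let $r_a=\mathcal L(\hat Y^{-1}Y\mid A=a)$, so that $r_a(\varnothing)=\mathrm{Acc}_a$. Since $\mathrm{Adv}(Y)=0$, data processing gives $d_{\rm TV}(r_a,r_b)\le\delta$.

Condition on $A=a$, and let $B$ indicate whether the swap occurred. Because $Y$ is uniform, $V$ is uniform and independent of $B$. Thus $\hat Y^{-1}V$ is independent of $B$; call its law $u_a$. From $Y=V\tau_a^B$ we obtain
$$r_a(\gamma)=(1-\varepsilon_a)u_a(\gamma)+\varepsilon_au_a(\gamma\tau_a)\ge\varepsilon_a\big(u_a(\gamma)+u_a(\gamma\tau_a)\big)=\varepsilon_a\big(r_a(\gamma)+r_a(\gamma\tau_a)\big).$$
So Lemma 3.1 applies with $q=1$.

Put $\alpha=\min_a\mathrm{Acc}_a-m/L$. We may assume $\alpha>0$, since $\Phi\ge0$. Let $n_a=(\varepsilon_a\theta_a-\delta)_+$ and $n=\sum_an_a$. Then (2) gives
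$$\alpha+n-n_b\le(1-\varepsilon_b)\theta_b\qquad\text{for all }b.\tag{3}$$

*Case $n=0$.* Choose $b$ with the largest $\varepsilon_b$. Then $\theta_b\varepsilon_b\le\delta$ and $c(\varepsilon_b)=1-\varepsilon_b$. By (3), $\alpha\le\theta_bc(\varepsilon_b)\le\Phi(\delta)$.

*Case $n>0$.* Put $\theta=\alpha+n+\delta$. We claim that $\theta\le1$ and that $n_b\ge(\varepsilon_b\theta-\delta)_+$ for all $b$.

- If $n_b>0$, substituting $n_b=\varepsilon_b\theta_b-\delta$ in (3) gives $\theta\le\theta_b\le1$. Hence $n_b\ge(\varepsilon_b\theta-\delta)_+$. At least one $b$ is of this kind.
- If $n_b=0$, then (3) gives $\varepsilon_b(\theta-\delta)\le(1-\varepsilon_b)\varepsilon_b\theta_b\le(1-\varepsilon_b)\delta$. Hence $\varepsilon_b\theta\le\delta$.

This proves the claim. With $t=\delta/\theta\in[0,1]$, we conclude that
$$\alpha=\theta-\delta-n\le\theta-\delta-\sum_b(\varepsilon_b\theta-\delta)_+=\theta c(t)\le\Phi(\delta).$$

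Finally, let $m=2$. Adding the two inequalities (2) and using $x_+\ge x$ gives, for general $q$,
$$\begin{aligned}r_0(\varnothing)+r_1(\varnothing)&\le(1-2\varepsilon_0)\theta_0+(1-2\varepsilon_1)\theta_1+2\delta+4/L\\&\le2q(1-\varepsilon_0-\varepsilon_1)+2\delta+4/L.\end{aligned}\tag{4}$$
Taking $q=1$ yields the bound on the joint error. ∎

### Proof of Theorem 3.3

We first construct, for each output label, a nonnegative vector whose image under $P$ does not depend on the group. We then bound the sum of these images and complete the vectors to a stochastic matrix. Write $P=(1-\varepsilon)(I+sW)$ with $W$ stochastic on $\Omega$.

*Step 1: one output.* Fix $z\in\mathcal Y$. For $v\in[0,s]^\Omega$, define
$$r(y)=\max\Big\{\mathbf 1[y=z],\ \max_bv(y,b)\Big\},\qquad u(y,a)=r(y)-v(y,a)\in[0,1].$$
The map $v\mapsto sWu$ is continuous and sends $[0,s]^\Omega$ into itself. Let $v_z$ be a fixed point, with associated $r_z$ and $u_z$. Then $r_z(z)=1$ and
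$$(Pu_z)(y,a)=(1-\varepsilon)(u_z+v_z)(y,a)=(1-\varepsilon)r_z(y).\tag{5}$$
Moreover,
$$u_z(y,a)\le\max\Big\{\mathbf 1[y=z],\ \max_{b\ne a}v_z(y,b)\Big\}.\tag{6}$$
Indeed, if $r_z(y)=v_z(y,a)$, the left side is zero. Otherwise the right side equals $r_z(y)$.

*Step 2: $\sum_zr_z(y)\le S_K$ for every $y$.* For $x>0$, let
$$F(x)=\max_\omega\sum_z(u_z(\omega)-x)_+.$$
Since $v_z=sWu_z$, Jensen's inequality gives
$$\sum_z(v_z(\omega)-x)_+\le sF(x/s)\qquad\text{for all }\omega.\tag{7}$$
The positive part of a maximum is at most the sum of the positive parts. So (6) and (7) give
$$F(x)\le(1-x)_++(m-1)\,sF(x/s).$$
As $F$ vanishes on $[1,\infty)$, finitely many iterations yield $F(x)\le\sum_{j\ge0}(m-1)^j(s^j-x)_+$.

There are $m(m-1)^j$ words of length $j+1$. The definition of $r_z$ and (7) therefore give
$$\sum_z(r_z(y)-x)_+\le(1-x)_++m\,sF(x/s)\le\sum_{\text{words }w}(s^{|w|}-x)_+.$$
Take $x=s^{|w|}$ for the $K$-th word $w$ in the list. Then
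$$\sum_zr_z(y)\le Kx+\sum_w(s^{|w|}-x)_+=S_K.$$

*Step 3: normalization.* Put $\eta=(1-s)/S_K$ and define
$$Q(\omega,z)=\frac{\eta\,u_z(\omega)}{1-\varepsilon}\ge0,\qquad Q(\omega,\bot)=1-\sum_zQ(\omega,z).$$
By (5) and Step 2,
$$(PQ)((y,a),z)=\eta\,r_z(y),\qquad(PQ)((y,a),\bot)=1-\eta\sum_zr_z(y)\in[s,1].$$
Lemma A.1 shows that $Q(\cdot,\bot)\ge0$, so $Q$ is stochastic. Release $Z\sim Q(g(X),\cdot)$. Its law given $(y,a)$ does not depend on $a$, and it gives mass $\eta$ to $y$.

*Few labels.* If $K\le m+1$, then $S_K=1+(K-1)s$. Let $R((y,a),z)$ equal $1/S_K$ when $z=y$, and $s/S_K$ otherwise. Lemma A.1, applied to each column, shows that $Q=P^{-1}R$ is nonnegative. Its rows sum to one because $P$ and $R$ are stochastic. This encoder has $Z\perp A\mid Y$ and accuracy $1/S_K$.

*Converse.* The first $K$ words form a prefix-closed set. Take the swap model on this set, with the involutions of Section 3.2 and $\Pr(Y=w)=s^{|w|}/S_K$.

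If $\mathrm{Leak}(Z)=0$, then also $\mathrm{Leak}(\hat Y)=0$. So the conditional law $R$ of $\hat Y$ given $Y$ satisfies Proposition 3.1. Applying its inequality along the prefixes of $w$ gives $s^{|w|}R(w\mid w)\le R(w\mid\varnothing)$. Hence
$$\mathrm{Acc}_a=\frac1{S_K}\sum_ws^{|w|}R(w\mid w)\le\frac1{S_K}\sum_wR(w\mid\varnothing)=\frac1{S_K}=\Pr(Y=\varnothing).\qquad∎$$

### Proof of Corollary 3.1

Put $\rho=(m-1)s$, and note that $\rho-1$ has the sign of $m\varepsilon-1$. The words of length $j\ge1$ have total weight $ms\rho^{j-1}$. The $K$-th word has length $\log_{m-1}K+O(1)$.

If $\rho<1$, then $S_K\to1+ms/(1-\rho)=1/(1-m\varepsilon)$. The claim follows from Theorem 3.1 and the converse in Theorem 3.3.

If $\rho=1$, then $S_K=\Theta(\log K)$. If $\rho>1$, then $S_K=\Theta(\rho^{\log_{m-1}K})=\Theta(K^\kappa)$. In both cases the two bounds of Theorem 3.3 give the claim. ∎

### Proof of Theorem 3.4

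Write $c=1-\varepsilon_0-\varepsilon_1$.

*Guarantee.* Let $(Y_0,Y_1)$ be an optimal coupling of the two groups' label laws, so that $\Pr(Y_0\ne Y_1)=\Delta$. Let $U$ be independent randomness generated by the encoder. Choose a function $G$ such that $G(y,a,U)$ has the law of $(Y_0,Y_1)$ given $Y_a=y$, defining it arbitrarily on pairs of probability zero.

Consider the auxiliary label $Y'=(Y'_0,Y'_1)=G(Y,A,U)$. In either group it has the law of the coupling, so $Y'\perp A$. Also $Y=Y'_A$.

On the input $(X,U)$, use the pilot $(G(\tilde y,\tilde a,U),\tilde a)$, where $(\tilde y,\tilde a)=g(X)$. It equals $(Y',A)$ whenever $g$ is correct. That event has probability at least $1-\varepsilon_A$ given $(Y,A,U)$, and hence also given $(Y',A)$.

Theorem 3.1 with $\delta=0$ now provides $Z$ with $Z\perp A\mid Y'$ and $\Pr(Z=Y'\mid Y',A)\ge c$. Thus $(Z,Y')\perp A$, and in particular $\mathrm{Adv}(Z)=0$.

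The law of $(Z,Y)$ in group $a$ is that of $(Z,Y'_a)$ under the common law of $(Z,Y')$. This couples the two laws with disagreement probability $\Delta$. Hence $\mathrm{Adv}(Z,Y)\le\Delta$ and $\mathrm{Leak}(Z)=0$.

Finally, predict the first coordinate of $Z$. Then $\mathrm{Acc}_0\ge c$ and $\mathrm{Acc}_1\ge c(1-\Delta)$.

*Sharpness.* Suppose $(2-\Delta)c\ge\Delta$, which implies $\Delta<1$. Theorem 3.2 covers $\Delta=0$, so assume $\Delta>0$.

The labels consist of two copies $\Gamma^0,\Gamma^1$ of $\Gamma_L$ and two further labels $*_0,*_1$. Put $p_j=\varepsilon_j/(\varepsilon_0+\varepsilon_1)$. The input is $X=(V,A)$, and group $a$ is distributed as follows.

- For each $j$, with probability $(1-\Delta)p_j$, the label is uniform on $\Gamma^j$ and $V$ follows the swap model within that copy.
- With probability $\Delta$, the label is $*_a$. Then $V$ is uniform on $\Gamma^a$ with probability $\varepsilon_a$, and equals $*_a$ otherwise.

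This distribution is $(\varepsilon_0,\varepsilon_1)$-predictable and has $\mathrm{Adv}(Y)=\Delta$. Suppose $\mathrm{Adv}(Z)=\mathrm{Leak}(Z)=0$.

The labels $*_0,*_1$ already contribute $\Delta$ to $\mathrm{Adv}(Z,Y)$. So for every other label, the conditional law of $Z$ is the same in both groups. Since $\mathrm{Adv}(Z)=0$, the laws of $Z$ given $Y=*_0$ and given $Y=*_1$ must then coincide. Let $\nu$ be the corresponding common law of $\hat Y$.

Let $q_j=\Pr(\hat Y\in\Gamma^j\mid Y\in\Gamma^j)$, which does not depend on the group, and put $\bar q=p_0q_0+p_1q_1$. Given $Y=*_j$, with probability $\varepsilon_j$ the input is drawn from its law given $\{Y\in\Gamma^j,A=j\}$. Hence $\nu(\Gamma^j)\ge\varepsilon_jq_j$, and
$$\nu(*_0)+\nu(*_1)\le1-(1-c)\bar q.$$

Now fix $j$ and consider the measures
$$r_a(\gamma)=\Pr\big(\hat Y\in\Gamma^j,\ \hat Y^{-1}Y=\gamma\ \big|\ Y\in\Gamma^j,A=a\big).$$
They coincide for $a=0,1$ and have mass $q_j$. They satisfy (1) by the argument in the proof of Theorem 3.2. By (4) with $\delta=0$, the accuracy on $\Gamma^j$ is at most $cq_j+2/L$. Therefore
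$$\mathrm{Acc}_0+\mathrm{Acc}_1\le2(1-\Delta)c\,\bar q+\Delta\big(1-(1-c)\bar q\big)+4/L.$$
The right side is affine in $\bar q\in[0,1]$, so it is at most $\max\{\Delta,(2-\Delta)c\}+4/L=(2-\Delta)c+4/L$. Letting $L\to\infty$ proves the claim. ∎
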